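\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{xspace}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}

\newenvironment{abox}{\begin{tcolorbox}[colback=white,arc=0pt,boxrule=1pt,left=4pt,right=4pt]}{\end{tcolorbox}}

\newcommand{\Free}{\ensuremath{\textnormal{\textsf{Free}}}\xspace}
\newcommand{\Probe}{\ensuremath{\textnormal{\textsf{Probe}}}\xspace}
\newcommand{\Hop}{\ensuremath{\textnormal{\textsf{Hop}}}\xspace}
\newcommand{\CG}{\ensuremath{\textnormal{\textsf{Compressed-Greedy}}}\xspace}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\mass}{\operatorname{mass}}
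\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}

\title{Random Greedy Maximal Independent Set in Logarithmic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The round compression algorithms of Czumaj et al.\ (STOC 2018) and Assadi (arXiv 2017) run many iterations of a graph process at once, on the sparse subgraph induced by a random sample of the vertices. For maximal independent set (MIS), vertex sampling has reduced the number of massively parallel rounds exponentially. In contrast, the \emph{space} needed to find an MIS has, to our knowledge, stayed at the $O(\log^2 n)$ bits that follow from Luby's algorithm of 1985.

We show that vertex sampling compresses space as well. We give a deterministic algorithm for the lexicographically first MIS, a $\mathsf{P}$-complete problem, which on every $n$-vertex graph uses $O(\log n)$ bits with high probability \emph{when the vertices are numbered uniformly at random}. It follows that an MIS of any graph, however it is numbered, can be found in logarithmic space with polynomial advice, that is, by polynomial-size branching programs. The advice can be removed if linear space requires exponential-size circuits. The analysis rests on a counting property of the random greedy process: in expectation, the graph left after $t$ steps has as few connected sets as a graph of maximum degree $O(n/t)$, with no logarithmic loss.
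\end{abstract}

\section{Introduction}\label{sec:intro}

Finding a maximal independent set (MIS) is the basic symmetry breaking problem on graphs. It contains maximal matching, and hence the $2$-approximation of minimum vertex cover, as a special case. The simplest algorithm scans the vertices in order and takes each one that has no neighbor taken before it. We call the result the \emph{greedy MIS}. It is also known as the lexicographically first MIS, and computing it is $\mathsf{P}$-complete~\cite{Cook85}.

Other maximal independent sets can be found quickly in parallel~\cite{KarpW85,Luby86,AlonBI86}, and so can the greedy one if the order is random. Blelloch, Fineman and Shun~\cite{BlellochFS12} bounded its dependency depth by $O(\log^2 n)$, and Fischer and Noever~\cite{FischerN18} proved the tight bound $O(\log n)$. In the massively parallel computation (MPC) model, even these $O(\log n)$ iterations need not be paid for one at a time. Czumaj et al.~\cite{CzumajLMMOS18} showed for matching, and Assadi~\cite{Assadi17} for vertex cover, that many iterations can be \emph{compressed} into one round by running them on random induced subgraphs. Ghaffari et al.~\cite{GhaffariGKMR18} then used prefixes of a random order to find an MIS in $O(\log\log n)$ rounds with near-linear memory per machine.

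For algorithms with small space, each iteration has continued to cost the name of a vertex. Luby's algorithm~\cite{Luby86} places MIS in $\mathsf{NC}^2$ and hence in space $O(\log^2 n)$, and the depth bound of~\cite{FischerN18} gives the same space for the greedy MIS in a random order. Biswas, Raman and Saurabh~\cite{BiswasRS20} find an MIS in space $O(\Delta\log n)$ when the maximum degree is $\Delta$. For general graphs we know of no published bound below $\log^2 n$, even with randomness or advice. In this paper we show that a constant number of bits per iteration is enough.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that outputs the greedy MIS of any graph on the vertex set $\{1,\ldots,n\}$ and has the following guarantee. For every $n$-vertex graph and every $\delta\in(0,1)$, if the vertices are numbered uniformly at random, then with probability at least $1-\delta$ the algorithm uses $O(\log(n/\delta))$ bits of space and $\poly(n/\delta)$ time.
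\end{theorem}

The graph in Theorem~\ref{thm:main} is arbitrary and only its numbering is random. Some assumption on the numbering is needed unless $\mathsf{L}=\mathsf{P}$. If any MIS will do, then the assumption can be moved out of the input. We show in Theorem~\ref{thm:worst} that an MIS of every graph can be computed in logarithmic space with polynomial advice. The same holds without advice if linear space requires exponential-size circuits. We do not obtain an unconditional uniform logspace algorithm for all inputs. Our algorithm reads the random order many times, so derandomization results for read-once random bits do not apply to it (see~\cite{Nisan93}).

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Logarithms are in base $2$, $[t]:=\{1,\ldots,t\}$, and $n\ge2$. The input is a graph $G$ on $[n]$, and $I$ is its greedy MIS. Thus $v\in I$ if and only if no neighbor $z<v$ of $v$ is in $I$. The \emph{level} of $v$ is $\lev(v):=\lceil\log v\rceil$.

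A vertex $v$ is \emph{alive at time $t$} if $v>t$ and $v$ has no neighbor $z\in I$ with $z\le t$. For an integer $j$, let $A_j$ be the set of vertices alive at time $2^j$. Then $A_{j+1}\subseteq A_j$, every vertex of $A_j$ has level more than $j$, and $A_j=[n]$ for $j<0$.

\paragraph{Space-bounded model.} The input is read-only, the output is write-only, and space is the number of bits of working memory. Adjacency of two given vertices can be tested in space $O(\log n)$. An algorithm with \emph{polynomial advice} may also read a string of length $\poly(n)$ that depends only on $n$.

\paragraph{Random order.} We fix a graph $H$ on an $n$-element set $U$ and draw a uniformly random bijection $\pi:[n]\to U$. Two vertices $x,y$ are adjacent in $G$ when $\pi(x),\pi(y)$ are adjacent in $H$. We say that $\pi(x)$ is alive when $x$ is. The set of vertices of $H$ alive at time $t$ is determined by $\pi(1),\ldots,\pi(t)$.

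\section{A Logspace Algorithm for Random Greedy MIS}\label{sec:alg}

This section describes and analyzes our algorithm, \CG. After an overview and a comparison with earlier techniques, we give the algorithm as a recursion and assign a size to each call. Most of the work goes into bounding the total size of the calls on the stack. We then check that this size bounds the number of bits used, and we end with inputs whose numbering is not random.

\subsection{Overview of the Algorithm}\label{sec:overview}

We start from the recursive rule used in local algorithms~\cite{NguyenO08,YoshidaYI09}: to decide whether $u\in I$, go through the smaller neighbors of $u$ in increasing order and decide the same question for each. The space goes into remembering where to return. A step from $u$ to a neighbor $v$ leaves the $\log n$ bits of $u$ on the stack.

After $t$ steps of the greedy process in a random order, an alive vertex typically has $O(n/t)$ alive neighbors. About $O(r/t)$ of them are among the first $r$ vertices. Hence if $u,v\le r$ are both alive at time $t$, we can erase $u$ and keep only its index among the alive neighbors of $v$. This takes about $\log(r/t)$ bits, a quantity that we call the \emph{gap}.

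To compute the index, and later to turn it back into $u$, we must test which neighbors of $v$ are alive at time $t$. These tests are recursive too, and their return addresses are indices with respect to an earlier time. We choose that time so that the gap doubles. Then a call with gap $k\geq 1$ is followed by a drop of at least $k$ in $\log r+\log t$, and the gaps on the stack add up to $O(\log n)$.

Two costs escape this calculation. First, the degree bound $O(n/t)$ holds for all vertices only up to a factor of $\log n$, and we cannot afford $\log\log n$ extra bits per call. Second, a step between two vertices of the same level may make no progress at all. Both costs are small at a typical vertex. However, the algorithm passes through a great many stacks, and we must bound the worst one.

We do so by extracting from every stack a \emph{witness}. This is a tree of alive vertices that grows forward in time. An expensive stack gives a witness in which many vertices are crowded into short intervals of the order. To rule this out, we count all connected sets of alive vertices together, without bounding individual degrees. A connected set with many alive neighbors is likely to lose a vertex soon, and there are few connected sets with few alive neighbors. As a result, the expected number of alive connected sets with $r$ vertices attached to a given root is $(O(n/t))^r$.

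\paragraph{Comparison with~\cite{CzumajLMMOS18,Assadi17,GhaffariGKMR18}.} From round compression we take the principle that $k$ consecutive iterations can be run on a random induced subgraph whose degree is about $2^{O(k)}$. The sparsity of what the random greedy process leaves behind was used in~\cite{BlellochFS12,AhnCGMW15,GhaffariGKMR18}. In the MPC algorithms, sparsity lets a subgraph fit on one machine, the iterations are divided into fixed phases, and logarithmic factors in the degree do little harm. Here sparsity shortens pointers, and every call chooses its own phase. The union bound over vertices, which costs the logarithmic factor, is replaced by a union bound over witnesses.

\paragraph{Comparison with~\cite{GhaffariU19,Ghaffari22,Reingold08,FischerN18}.} Recursion through sparsified graphs at several time scales appears in the local computation algorithms for MIS of Ghaffari and Uitto~\cite{GhaffariU19} and Ghaffari~\cite{Ghaffari22}. They bound the number of probes, and they simulate processes designed for that purpose. Walking reversibly in a recursively defined graph while storing only edge indices is the idea behind Reingold's connectivity algorithm~\cite{Reingold08}, where the degrees are constant by construction. Fischer and Noever~\cite{FischerN18} also take a union bound over sets of positions in the order, to control dependency paths. Our stacks move both up and down in the order, and we need to bound the degrees along them as well as their lengths. Counting connected sets by their boundary is a standard device in percolation~\cite{Kesten82}.

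\subsection{The Algorithm}\label{sec:formal}

For an integer $j\le\lev(v)$, call $v$ \emph{$j$-free} if it has no neighbor $z\in I$ with $z<v$ and $z\le2^j$. For $j<\lev(v)$ this means $v\in A_j$, and for $j=\lev(v)$ it means $v\in I$. The algorithm \CG goes through $v=1,\ldots,n$ and outputs $v$ whenever $\Free(v,\lev(v))$ returns true. In the sub-routines below, a conjunction is evaluated from left to right and stops at its first false term.

\begin{abox}
$\Free(v,j)$. Requires $j\le\lev(v)$. Decides whether $v$ is $j$-free.
\begin{enumerate}
\item If $j<0$, return true. Let $k:=\lev(v)-j$ and $c:=j-k-1$.
\item If $\Free(v,c)$ is false, return false.
\item For $z=1$ to $\min\{2^j,v-1\}$: if $z$ is adjacent to $v$, and $\Probe(v,z,c)$ is true, and $\Hop(v,z,c,\lev(z))$ is true, return false.
\item Return true.
\end{enumerate}
\end{abox}

\begin{abox}
$\Probe(u,v,j)$. Requires that $u,v$ are adjacent and $u\in A_j$. Decides whether $v\in A_j$.
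\begin{enumerate}
\item If $j<0$, return true. If $v\le2^j$, return false.
\item Let $k:=\lev(\max\{u,v\})-j$ and $c:=j-k$.
\item Return the conjunction of $\Probe(u,v,c)$ and $\Hop(u,v,c,j)$.
\end{enumerate}
\end{abox}

\begin{abox}
$\Hop(u,v,c,j)$. Requires that $u,v\in A_c$ are adjacent and $c<j\le\lev(v)$. Decides whether $v$ is $j$-free, without keeping the name of $u$.
\begin{enumerate}
\item Record whether $u<v$ and set $a\leftarrow0$. Let $y$ run through the integers from $u$ towards $v$, including $u$ and excluding $v$. Increase $a$ by one whenever $y$ is adjacent to $v$ and $\Probe(v,y,c)$ is true.
\item Set $b\leftarrow\Free(v,j)$.
\item Let $y$ run back from $v$ in the recorded direction. Decrease $a$ by one whenever $y$ is adjacent to $v$ and $\Probe(v,y,c)$ is true. Stop when $a=0$, at which point $y=u$. Return $b$.
\end{enumerate}
\end{abox}

We call an invocation of \Free or \Probe a \emph{test}. Its \emph{clock} is $j$, its \emph{range} $L$ is the largest level of its vertex arguments, and its \emph{gap} is $k=L-j$. The gap is nonnegative, and it is positive for \Probe because $u\in A_j$. The \emph{size} of a test is $k+1$.

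An invocation $\Hop(u,v,c,j)$ is a \emph{hop}. Its range is $L=\lev(\max\{u,v\})$, which is also the range of its caller, and its gap is $g=L-c\ge1$. If the caller has gap $k$, then $g\in\{2k,2k+1\}$. The \emph{list} of the hop is the set $Y$ of neighbors of $v$ in $A_c$ that lie between $u$ and $v$, including $u$. The size of the hop is $g+\log|Y|$. Our main technical result is the following.

\begin{theorem}\label{thm:stack}
For every graph $H$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $\pi$, the calls on the stack of \CG have total size $O(\log(n/\delta))$ at every moment.
\end{theorem}

The algorithm halts and is correct for every numbering. Associate the pair $(j,v)$ with $\Free(v,j)$ and the pair $(j,n+1)$ with $\Probe(u,v,j)$. This pair decreases lexicographically from each test to the next test on the stack, and a test with a negative clock makes no calls. We may therefore assume inductively that all inner tests answer correctly. In $\Free(v,j)$, the loop is reached only if $v\in A_c$. Any neighbor $z\in I$ of $v$ then exceeds $2^c$, so it lies in $A_c$ and passes $\Probe(v,z,c)$. The hop decides whether $z\in I$. In \Probe, the answer is correct because $A_j\subseteq A_c$ and $j<\lev(v)$. In \Hop, the first line ends with $a=|Y|$, and $u$ is the last member of $Y$ met on the way back. In each case the requirements of the inner calls are met.

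\subsection{Stack Size of the Algorithm}\label{sec:analysis}

We now prove Theorem~\ref{thm:stack}. Fix the constants $C:=2^{16}$, $K:=4C$ and $\lambda:=8C$, and write $\Lambda:=\log(n/\delta)$. For an integer $e\ge-1$, let $\beta_e:=\max\{1,2^e/K\}$. An \emph{$e$-block} is a set $\{i\beta_e+1,\ldots,(i+1)\beta_e\}$ with $i\ge0$ an integer. A set of vertices is a \emph{monotone induced path} if two of its members are adjacent exactly when they are consecutive in its increasing order. The following objects appear only in the analysis.

\begin{abox}
A \textbf{witness} is a rooted tree contained in $G$, in which every vertex $v$ other than the root has an integer \emph{stamp} $e(v)\ge-1$, with two properties.
\begin{enumerate}
\item Both $v$ and its parent are in $A_{e(v)}$. The parent is the root or has stamp at most $e(v)$.
\item For each $e$, the vertices with stamp $e$ are partitioned into four possibly empty sets $S_e,P_e,P'_e,B_e$. The sets $P_e$ and $P'_e$ are monotone induced paths whose vertices have level $e+1$. The set $B_e$ lies in a single $e$-block.
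\end{enumerate}
Taking the maximum over an empty set to be $0$, we define
\[
\cost:=\sum_e\Big(\sum_{v\in S_e}(\lev(v)-e)+\max_{v\in B_e}(\lev(v)-e)\Big),\qquad \mass:=\sum_e|B_e|.
\]
\end{abox}

The next lemma is the only place where we use the randomness of the order.

\begin{lemma}\label{lem:witness}
With probability at least $1-\delta$, every witness has $\mass=O(\cost+\Lambda)$.
\end{lemma}

\begin{proof}
We first count connected sets in $H$. Fix a set $F\subseteq[n]$ of positions whose images are revealed in advance, and let $\FF_t$ denote the values of $\pi$ on $F\cup[t]$. At time $t$, let $R_t$ be the set of alive vertices in $\pi(F)$, and call the other alive vertices of $H$ \emph{open}. A \emph{cluster} at time $t$ is a set $Z$ of open vertices such that every component of $H[Z]$ has a neighbor in $R_t$. Let $N_r(t)$ be the number of clusters with $r$ vertices, and let
\[
\rho(t):=|R_t|+|F\setminus[t]|.
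\]
Both quantities are determined by $\FF_t$, and $\rho$ is non-increasing. Weighting by $2^{\rho}$ will let us ignore which vertices of $\pi(F)$ a cluster is attached to.

\begin{claim}\label{clm:cluster}
For integers $r,s\ge0$ and a power of two $w\ge1$ with $s+w\le n$,
\[
\Ex\big[2^{\rho(s+w)}N_r(s+w)\mid\FF_s\big]\le2^{\rho(s)}\,(50n/w)^r.
\]
\end{claim}

\begin{proof}
Since $N_r\le n^r$, the claim holds if $r=0$ or $w=1$. Let $r\ge1$ and $w\geq 2$, and use induction on $w$. The \emph{boundary} of a cluster $Z$ at time $t$ is the set of open vertices outside $Z$ that have a neighbor in $Z\cup R_t$. A cluster at time $t$ is also a cluster at all earlier times, and its boundary only shrinks with time. Put $h:=8rn/w$.

Consider first the clusters of size $r$ at time $t=s+w$ whose boundary has size at most $h$. We encode such a cluster $Z$ as follows. Repeatedly take the first unexamined open vertex, in a fixed order of $U$, that is adjacent to $R_t$ or to the part of $Z$ found so far, and write down whether it is in $Z$. This gives a string with $r$ ones and at most $h$ zeros. The string determines $Z$, even after it is padded with zeros. The number of these clusters is therefore at most
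\[
\binom{r+\lfloor h\rfloor}{r}\le\big(3(1+8n/w)\big)^r\le(27n/w)^r.
\]

The remaining clusters have boundary larger than $h$, so we may assume $h\le n$. Condition on $\FF_{s+w/2}$ and fix a cluster $Z$ of size $r$ at that time. Let $M_i:=2^{\rho(i)}$ if at time $i$ the set $Z$ is a cluster with boundary larger than $h$, and let $M_i:=0$ otherwise. Always $M_{i+1}\le M_i$. Suppose that $M_i>0$. If $i+1\in F$, then $\rho$ decreases and $M_{i+1}\le M_i/2$. Otherwise $\pi(i+1)$ is uniform among the unrevealed vertices, which include all open ones. It lies in the boundary of $Z$ with probability at least $h/n$. In that case it joins the independent set and kills a vertex of $Z$ or of $R_i$, so again $M_{i+1}\le M_i/2$. Hence
\[
\Ex[M_{i+1}\mid\FF_i]\le\Big(1-\frac{h}{2n}\Big)M_i .
\]
Over $w/2$ steps the expectation shrinks by a factor of at least $\exp(2r)$. We sum over $Z$ and apply the induction hypothesis to $w/2$. The expectation in the claim is then at most
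\[
2^{\rho(s)}\Big((27n/w)^r+\exp(-2r)\,(100n/w)^r\Big)\le2^{\rho(s)}(50n/w)^r.\qedhere
\]
\end{proof}

A \emph{pattern} consists of a root $x\in[n]$ and pairwise disjoint sets $S_e,P_e,P'_e,B_e\subseteq[n]\setminus\{x\}$ for $-1\le e<\log n$. We require that the members of these four sets exceed $2^e$, that the members of $P_e$ and $P'_e$ have level $e+1$, and that $B_e$ lies in one $e$-block. The set of patterns does not depend on $\pi$. Every witness has a pattern, which determines its cost and mass. A pattern is \emph{realized} if it is the pattern of some witness. Write $X_e:=S_e\cup P_e\cup P'_e\cup B_e$ and $r_e:=|X_e|$.

\begin{claim}\label{clm:pattern}
A fixed pattern is realized with probability at most
\[
4\prod_e\Big(4\,|S_e|!\,|B_e|!\,(C/2^e)^{r_e}\Big).
\]
\end{claim}

\begin{proof}
Let $t_e:=\lfloor2^{e-1}\rfloor\le n/2$ and $F_e:=\{x\}\cup\bigcup_{e'<e}X_{e'}$. We write $\rho^e$, $N^e_r$ and $\FF^e_t$ for the objects above with $F=F_e$. For every $e$,
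\begin{equation}\label{eq:window}
\Ex\big[2^{\rho^e(t_e)}N^e_{r_e}(t_e)\mid\FF^e_{t_{e-1}}\big]\le2^{\rho^e(t_{e-1})}\,(200n/2^e)^{r_e}.
\end{equation}
For $e\ge2$ this is Claim~\ref{clm:cluster} with $w=2^{e-2}$. For $e\le1$ it follows from $N^e_r\le n^r$.

Let $\EE_e$ be the event that for all $e'\le e$, the set $\pi(X_{e'})$ is a cluster at time $t_{e'}$ with respect to $F_{e'}$, and $P_{e'},P'_{e'}$ are monotone induced paths. This event is determined by $\FF^{e+1}_{t_e}$. If the pattern is realized, then every $\EE_e$ holds. Indeed, $X_e\subseteq A_e$, and following parents from a vertex of $X_e$ we stay in $X_e$ until we reach a vertex of $F_e\cap A_e$.

The set $X_e$ is disjoint from $F_e\cup[t_e]$. Given $\FF^e_{t_e}$, the restriction of $\pi$ to $X_e$ is thus a uniformly random injection into the unrevealed vertices. Each injection has the same probability $q_e$, which depends only on the pattern. For a given cluster, at most
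\[
b_e:=4^{r_e}\cdot4\cdot|S_e|!\,|B_e|!
\]
injections map $X_e$ onto it and make $P_e,P'_e$ monotone induced paths. This is because the cluster can be split into four parts in at most $4^{r_e}$ ways, and an induced path can be traversed in at most two ways.

Put $y_e:=\Ex\big[\mathbf{1}_{\EE_e}\,2^{\rho^{e+1}(t_e)}\big]$, so that $y_{-2}=4$. Since $\rho^{e+1}(t_e)\le\rho^e(t_e)+2r_e$, inequality~\eqref{eq:window} gives
\[
y_e\le4^{r_e}b_eq_e\cdot\Ex\big[\mathbf{1}_{\EE_{e-1}}2^{\rho^e(t_e)}N^e_{r_e}(t_e)\big]\le b_eq_e\,(800n/2^e)^{r_e}\,y_{e-1}.
\]

It remains to bound $\prod_eq_e$. Let $r:=\sum_er_e$, and reveal the $r$ positions of the sets $X_e$ one at a time, in order of stamps. When the $i$-th is revealed, the number of unrevealed vertices is at least $n/2-i$. It is also at least $r-i+1$, since the later positions of the pattern are still unrevealed. If $r\le n/4$, the first bound gives $\prod_eq_e\le(4/n)^r$. Otherwise the second gives $\prod_eq_e\le1/r!\le(12/n)^r$. The claim follows because $\Pr[\EE_e]\le y_e$ and $4\cdot800\cdot12\le C$.
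\end{proof}

Let $W$ be the sum of $2^{\mass}\lambda^{-\cost}$ over all realized patterns. We apply Claim~\ref{clm:pattern} and drop the requirement that the sets be disjoint. The sum over patterns then factors, and
\[
\Ex[W]\le4n\prod_e4\,\sigma_S(e)\,\sigma_P(e)^2\,\sigma_B(e),
\]
where $\sigma_S(e)$, $\sigma_P(e)$ and $\sigma_B(e)$ are the sums over the choices of $S_e$, $P_e$ and $B_e$. There are at most $2^{e+k}$ positions of level $e+k$, and $\sum_{k\ge1}(2/\lambda)^k\le4/\lambda=1/(2C)$. Hence
\[
\sigma_S(e)\le\sum_{a\ge0}\Big(\sum_{k\ge1}2^{e+k}\cdot\frac{C}{2^e}\cdot\lambda^{-k}\Big)^a\le2,
\qquad
\sigma_P(e)\le\Big(1+\frac{C}{2^e}\Big)^{2^{e+1}}\le\exp(2C).
\]
A nonempty $B_e$ whose largest level is $e+k$ lies in one of $2^{e+k}/\beta_e$ blocks. Therefore
\[
\sigma_B(e)\le1+\sum_{k\ge1}\lambda^{-k}\,\frac{2^{e+k}}{\beta_e}\sum_{a=1}^{\beta_e}\Big(\frac{2C\beta_e}{2^e}\Big)^a\le1+4C\sum_{k\ge1}(2/\lambda)^k\le3.
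\]
Here the inner sum is at most twice its first term, because either $\beta_e=1$ or its ratio is $2C/K=1/2$.

There are at most $\log n+2$ stamps, so $\Ex[W]\le n^{O(1)}$. By Markov's inequality, $W\le n^{O(1)}/\delta$ with probability at least $1-\delta$. In that case every witness has $\mass\le\cost\cdot\log\lambda+O(\Lambda)$.
\end{proof}

From now on we fix a numbering for which the conclusion of Lemma~\ref{lem:witness} holds, and we fix one moment of the execution. Inside a hop to $v$, all calls up to and including the next hop have first argument $v$. The hops on the stack, from the oldest to the newest, can therefore be written as
\[
\Hop(v_{s-1},v_s,c_s,j_s),\qquad s=1,\ldots,m,
\]
where $v_0,\ldots,v_m$ is a walk in $G$. Let $L_s$, $g_s$ and $Y_s$ be the range, gap and list of hop $s$. A hop is \emph{flat} if its caller has gap $0$, and \emph{steep} otherwise. We also define the non-increasing sequence
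\[
e_s:=\max\{-1,c_s,c_{s+1},\ldots,c_m\}.
\]
The next lemma holds for every numbering.

\begin{lemma}\label{lem:structure}
The stack has the following properties.
\begin{enumerate}[(i)]
\item The total size of the tests is at most $O(\log n)$ plus the number of flat hops. The steep hops have total gap $O(\log n)$, so there are $O(\log n)$ of them.
\item For all integers $h\ge1$ and $a$, only $O(h)$ steep hops have $g_s\le h$ and $a\le L_s\le a+h$.
\item The flat hops of range $L$ are consecutive. Each has $c_s=L-1$ and $2^{L-1}<v_s<v_{s-1}\le2^L$.
\item For every $s$, we have $c_s\le e_s<L_s$ and $v_{s-1},v_s\in A_{e_s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
From one test on the stack to the next, neither the range $L$ nor the clock $j$ increases. Call $L+j$ the \emph{height} of a test. Only the last test can have a negative clock, and that clock is at least $-\lceil\log n\rceil-1$. All heights and gaps are thus $O(\log n)$ in absolute value. The test that follows a test of gap $k$ arises in one of three ways.
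\begin{enumerate}[(a)]
\item Its clock is the value $c$ chosen by the first test. The height drops by at least $\max\{k,1\}$.
\item The first test is $\Free(v,j)$ and the second is $\Free(z,\lev(z))$, called through a hop. As $\lev(z)\le j$, the height drops by at least $k$.
\item The first test is $\Probe(u,v,j)$ and the second is $\Free(v,j)$, called through a hop. The second has a gap $k'\ge1$ because $v>2^j$, and the height drops by $k-k'$. If there is a further test, it arises by (a) or (b), and the height drops by at least another $k'$.
\end{enumerate}
So if a test of gap $k\ge1$ is followed by two more tests, the height drops by at least $k$ over these two steps. A test of gap $0$ is the last test, or is the caller of a flat hop on the stack, or is followed by a step of type (a). Summing the drops bounds the total size of the tests as stated. A steep hop whose caller has gap $k$ has gap at most $3k$, which completes (i).

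The same observation shows that at most two tests of positive gap share a height. The caller of a hop counted in (ii) has a gap between $1$ and $h$, so its height is between $2a-h$ and $2a+2h$. This proves (ii).

The caller of a flat hop of range $L$ is $\Free(v_{s-1},L)$ with $\lev(v_{s-1})=L$. Hence $c_s=L-1$ and $v_s<v_{s-1}$, and $v_s\in A_{L-1}$ exceeds $2^{L-1}$. By monotonicity, every test between the callers of two such hops has range and clock $L$. All hops between them are therefore flat with range $L$. This proves (iii).

For (iv), note that $c_r<j_r\le j_s$ for all $r\ge s$, and that $0\le j_s\le L_s$. Thus $c_s\le e_s\le j_s-1<L_s$. We claim that $v_{s-1}\in A_{j_s-1}$. If the caller of hop $s$ is \Probe, this follows from the requirement of \Probe. If the caller is \Free, its loop has reached $v_s$, so $v_{s-1}$ has no neighbor in $I$ smaller than $v_s$. The claim then follows from $2^{j_s-1}<v_s<v_{s-1}$. We conclude that $v_{s-1}\in A_{e_s}$ for every $s$. Finally, $v_s$ is in $A_{-1}$ and in $A_{c_s}$, and we have just shown that it is in $A_{e_{s+1}}$ if $s<m$. Hence $v_s\in A_{e_s}$.
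\end{proof}

We bound the flat hops first. Their number is what determines the length of the walk.

\begin{lemma}\label{lem:flat}
The sum of $|Y_s|$ over all flat hops is $O(\Lambda)$. In particular, $m=O(\Lambda)$.
\end{lemma}

\begin{proof}
Call the flat hops of one range $L$ a \emph{run}, and write $e=L-1$. By Lemma~\ref{lem:structure}, the hops of the run have $e_s=e$, and they traverse a path $z_0>z_1>\cdots>z_p$ of vertices in $A_e$ of level $e+1$. Their lists lie in the disjoint intervals $(z_i,z_{i-1}]$. Let $Q_e$ be the union of these lists, which contains $z_0,\ldots,z_{p-1}$. We must bound $\sum_e|Q_e|$. Level $e+1$ is covered by at most $K$ $e$-blocks, so some $e$-block meets $Q_e$ in a set $Q'_e$ with $|Q'_e|\ge|Q_e|/K$.

We grow a witness from the root $v_m$ by going backwards along the walk, one steep hop or one whole run at a time. When we come to hop $s$, the vertex $v_s$ is in the tree and all stamps used so far are at most $e_s$.

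Suppose that hop $s$ is steep. If $v_{s-1}$ is not yet in the tree, we add it as a child of $v_s$, with stamp $e_s$, and put it in $S_{e_s}$. This is allowed by Lemma~\ref{lem:structure}(iv), and it adds at most $g_s$ to the cost.

Now consider a run $z_0>\cdots>z_p$, where $z_p$ is already in the tree. To \emph{connect} $z_i$, take a shortest decreasing path from $z_i$ to the current tree inside $\{z_0,\ldots,z_p\}$, and add its new vertices with stamp $e$. They form a monotone induced path, since a chord would give a shorter decreasing path. We proceed in three steps.
\begin{enumerate}
\item Connect the largest $z_i$ that is smaller than $\min Q'_e$. The new vertices form $P_e$.
\item Go through $Q'_e$ in increasing order. Each $y\in Q'_e$ is adjacent to the largest vertex of the run that is smaller than $y$. That vertex is either the $z_i$ of the first step or an earlier member of $Q'_e$, so it is in the tree. If $y$ is new, add it as a child of that vertex with stamp $e$. The new vertices form $B_e$.
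\item Connect $z_0$. The new vertices form $P'_e$.
\end{enumerate}
All vertices involved are in $A_e$, and different runs have different values of $e$. The result is therefore a witness. Each run adds at most $1$ to its cost, so $\cost=O(\log n)$ by Lemma~\ref{lem:structure}(i).

A member of $Q'_e$ is missing from $B_e$ only if it was in the tree before the second step. It is not in $P_e$, which lies below $Q'_e$, and it was not added by another run, since those have other levels. So it is the root or was added by a steep hop. There are $O(\log n)$ such vertices in total. Hence
\[
\frac1K\sum_e|Q_e|-O(\log n)\le\mass=O(\Lambda),
\]
by Lemma~\ref{lem:witness}. The bound on $m$ follows because every list is nonempty and there are $O(\log n)$ steep hops.
\end{proof}

The list of a steep hop refers to the clock $c_s$, which may be earlier than the stamp that $v_s$ received above. To put such a list into a witness, we move all stamps back in time.

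\begin{lemma}\label{lem:steep}
The sum of $\log|Y_s|$ over all steep hops is $O(\Lambda)$.
\end{lemma}

\begin{proof}
For an integer $h\ge1$, call a steep hop \emph{$h$-heavy} if $g_s\le h$ and $|Y_s|>K8^h$. Let $\nu_h$ be the number of $h$-heavy hops. We show that
\begin{equation}\label{eq:heavy}
\nu_h=O(h^22^{-h}\Lambda).
\end{equation}
By Lemma~\ref{lem:structure}(ii), we can greedily choose a set $T$ of $\Omega(\nu_h/h)$ hops that are $h$-heavy and whose ranges differ pairwise by more than $h$. Put $e'_s:=\max\{-1,e_s-h\}$.

Start a witness at the root $v_m$. For $s=m,\ldots,1$, if $v_{s-1}$ is new, add it as a child of $v_s$, with stamp $e'_s$, and put it in $S_{e'_s}$. This costs at most $\sum_s(g_s+h)$, which is $O(h\Lambda)$ by Lemmas~\ref{lem:structure} and~\ref{lem:flat}.

Next let $s\in T$. From $K8^h<|Y_s|\le2^{L_s}$ we get $L_s>3h+\log K$. Since $L_s-h\le c_s\le e_s<L_s$, it follows that $e'_s=e_s-h$ and
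\[
\log K<L_s-2h\le e'_s<L_s-h\le c_s.
\]
The integers up to $2^{L_s}$ are thus covered by at most $K4^h$ $e'_s$-blocks. One of these blocks contains more than $2^h$ members of $Y_s$. We add those that are not on the walk as children of $v_s$, with stamp $e'_s$, and let them form $B_{e'_s}$.

These children and $v_s$ are in $A_{c_s}\subseteq A_{e'_s}$, and $v_s$ is the root or has stamp at most $e'_s$. Different hops of $T$ have different stamps $e'_s$. Their lists are disjoint, because the levels in $Y_s$ belong to $(L_s-h,L_s]$. So we obtain a witness. Each hop of $T$ adds at most $2h$ to the cost, which remains $O(h\Lambda)$. Lemma~\ref{lem:witness} now gives
\[
2^h|T|-(m+1)\le\mass=O(h\Lambda),
\]
and~\eqref{eq:heavy} follows.

For a steep hop $s$, let $h_s$ be the least integer $h\ge g_s$ with $|Y_s|\le K8^h$. Then $\log|Y_s|\le\log K+3h_s$, and the hop is $h$-heavy for exactly $h_s-g_s$ values of $h$. Summing over the steep hops,
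\[
\sum_s\log|Y_s|\le\sum_s(\log K+3g_s)+3\sum_{h\ge1}\nu_h=O(\Lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stack}]
The conclusion of Lemma~\ref{lem:witness} holds with probability at least $1-\delta$. When it does, the last three lemmas apply to every moment of the execution. The tests have total size $O(\Lambda)$ by Lemma~\ref{lem:structure}(i) and Lemma~\ref{lem:flat}. A flat hop has size $1+\log|Y_s|\le|Y_s|$, so the flat hops have total size $O(\Lambda)$ by Lemma~\ref{lem:flat}. The steep hops have total size $O(\Lambda)$ by Lemma~\ref{lem:structure}(i) and Lemma~\ref{lem:steep}.
\end{proof}

\subsection{Logspace Implementation of \textsf{Compressed-Greedy}}\label{sec:implementation}

It remains to check that no call keeps the name of a vertex, or the value of a clock, in its own stack frame.

\begin{lemma}\label{lem:implementation}
\CG can be implemented so that at every moment it uses $O(\log n+\sigma)$ bits, where $\sigma$ is the total size of the calls on the stack.
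\end{lemma}

\begin{proof}
All calls share two vertex registers, one clock register and $O(\log n)$ bits of scratch space. The scratch space serves for arithmetic and adjacency tests, and its contents are never needed after an inner call. Vertex arguments are passed in the vertex registers. The clock register passes $j$ to a test and $c$ to a hop. Every call returns with its arguments in the registers where it received them.

The call $\Free(v,j)$ keeps $v$ in the first register and its loop variable $z$ in the second. The calls made in the loop restore both. The call $\Probe(u,v,j)$ never changes the vertex registers. In both cases the frame holds a program counter and the gap $k$, which suffices to move the clock register between $j$ and $c$.

The call $\Hop(u,v,c,j)$ first swaps the two vertex registers. It then uses the second register, which now holds $u$, for the variable $y$. After the first line this register is available to $\Free(v,j)$. The third line starts by copying $v$ into it and ends with $u$ in it, and a second swap restores the arguments. The frame holds a program counter, the direction bit, the answer $b$, the difference $j-c\le g$ and the counter $a\le|Y|$.

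With a self-delimiting encoding, each frame takes a number of bits proportional to at most the size of its call. The outer loop over the vertices needs another $O(\log n)$ bits.
\end{proof}

Theorem~\ref{thm:stack} and Lemma~\ref{lem:implementation} give the space bound of Theorem~\ref{thm:main}. The time bound follows because a halting deterministic computation in space $O(\log(n/\delta))$ has only $\poly(n/\delta)$ configurations and repeats none of them.

\subsection{Extension to Worst-Case Numberings}\label{sec:extension}

If the input is numbered adversarially, the algorithm can renumber it, provided that it has a supply of permutations. Advice is one such supply. Another comes from the following result of Klivans and van Melkebeek.

\begin{fact}[\cite{KlivansM02}]\label{fact:prg}
Suppose that for some $\varepsilon>0$, a language decidable in linear space requires Boolean circuits of size $2^{\varepsilon\ell}$ on inputs of every sufficiently large length $\ell$. Then there is a generator that maps $O(\log N)$ bits to $N$ bits, is computable in space $O(\log N)$, and fools every circuit of size $N$ with error at most $1/10$.
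\end{fact}

\begin{theorem}\label{thm:worst}
There is a deterministic logspace algorithm with polynomial advice that outputs a maximal independent set of every input graph. Under the hypothesis of Fact~\ref{fact:prg}, there is such an algorithm without advice.
\end{theorem}

\begin{proof}
Call a permutation of $[n]$ \emph{good} for a graph if \CG, run on the renumbered graph, stays within the space bound of Theorem~\ref{thm:main} for $\delta=1/2$. Suppose that a permutation can be evaluated in logarithmic space. Then we can test whether it is good in logarithmic space, by running the algorithm with its output suppressed and stopping if it exceeds the bound. Once we have a good permutation, a second run outputs an MIS.

For each graph, at least half of all permutations are good. There are fewer than $2^{n^2}$ graphs on $[n]$. By a union bound, some list of $n^2$ permutations contains a good one for each of them. This list is the advice.

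For the second statement, give each vertex a key of $2\lceil\log n\rceil+2$ bits and order the vertices by key, breaking ties by name. This permutation and its inverse can be evaluated in logarithmic space by counting. Uniformly random keys are distinct with probability at least $7/8$, and in that case the permutation is uniform. So it is good with probability at least $7/16$. For a fixed graph, goodness is decided by a polynomial-size circuit that takes the keys as input. Hence some seed of the generator in Fact~\ref{fact:prg} yields a good permutation. We try all seeds, recomputing bits of the keys whenever they are needed.
\end{proof}

Logspace reductions carry these results to other problems. The intersection graph of a hypergraph is computable in logarithmic space. So with advice, or under the hypothesis of Fact~\ref{fact:prg}, logarithmic space suffices to find a maximal matching in a hypergraph of any rank $f$, and with it an $f$-approximate vertex cover. Theorem~\ref{thm:main} also serves applications that need the greedy set itself. For example, the pivot algorithm of Ailon, Charikar and Newman~\cite{AilonCN08}, a $3$-approximation in expectation for correlation clustering, assigns each vertex to the first member of $I$ in its closed neighborhood. On a randomly numbered input, this clustering can therefore be computed in $O(\log n)$ space with high probability.

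\end{document}
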